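# Sharp Inertial Tolerances in a Resolvent Method for Mixed Variational Inequalities and Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bnouhachem's double inertial viscosity method for a monotone mixed variational inequality and two nonexpansive mappings with a common solution in a Hilbert space. The operator is uniformly continuous on bounded sets, and the step sizes are bounded away from zero. The latter holds automatically for Lipschitz operators and is otherwise enforced by a safeguard. The known theorem truncates both inertial terms at length $o(\alpha_n)$, where $\alpha_n$ is the viscosity weight. We show that the second truncation is unnecessary, and so is the first when the cap $\theta$ on the inertial coefficients lies below an explicit threshold. Now let $\alpha_n$ be nonincreasing and let the first term have length at most $f(\alpha_n)$, with $f$ nondecreasing. Strong convergence to the viscosity solution, for all problems and all admissible weights, holds if and only if $f(t)=o(\sqrt t)$ when $0<\theta<1$, $\int_0^1f(t)^2t^{-2}dt<\infty$ when $\theta=1$, and $f(t)=o(t)$ when $\theta>1$.

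**Keywords.** Mixed variational inequalities; resolvent operator; inertial extrapolation; viscosity approximation; strong convergence.

## 1. Introduction

Let $H$ be a real Hilbert space, let $G:H\to H$ be monotone, and let $\psi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We write $MVI(G,\psi)$ for the set of points $x\in\operatorname{dom}\psi$ such that
$$\langle Gx,y-x\rangle+\psi(y)-\psi(x)\ge0,\qquad\forall y\in H.\tag{1.1}$$
For nonexpansive $S,T:H\to H$, the hierarchical fixed point problem of Moudafi and Maingé [10] asks for $x$ in the fixed point set $F(T)$ with
$$\langle x-Sx,y-x\rangle\ge0,\qquad\forall y\in F(T).\tag{1.2}$$
Let $\Lambda$ be its solution set. Bnouhachem [5] approximates a point of $\Omega=F(S)\cap MVI(G,\psi)\cap\Lambda$. Every point of $F(S)\cap F(T)$ solves (1.2), so
$$\Omega=F(S)\cap F(T)\cap MVI(G,\psi).$$

The method of [5] combines an extragradient step [7], a viscosity step [9] with a contraction $h$ and weight $\alpha_n$, and two inertial extrapolations. The inertial coefficients are bounded by
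$$\min\Big\{\theta,\frac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\}\quad\text{and}\quad\min\Big\{\varpi,\frac{\xi_n}{\|x_n-x_{n-1}\|}\Big\}.$$
Theorem 4.1 of [5] asserts strong convergence to the point $\tilde x=P_\Omega h(\tilde x)$ provided that
$$\epsilon_n=o(\alpha_n),\qquad\xi_n=o(\alpha_n).\tag{1.3}$$
This kind of assumption is standard for strongly convergent inertial methods; see, for example, [12]. It allows inertia to be treated as an error term.

Weaker restrictions are known in related settings. Alvarez and Attouch [1] proved weak convergence of the inertial proximal method in two cases: for coefficients $\theta_n\le\theta<1$ with $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$, and for nondecreasing coefficients $\theta_n\le\theta<1/3$. Attouch and Cabot [3] treated general coefficients under conditions linking consecutive terms. Maingé [8] combined inertia with viscosity regularization. Strongly convergent methods without truncation, with small constant or nondecreasing coefficients, appear in [6, 11].

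We determine how far (1.3) can be relaxed. No condition on $\xi_n$ is needed (Theorem 4.1). For $\epsilon_n$, suppose that the relaxation weights are fixed, $\{\alpha_n\}$ is nonincreasing, and $\epsilon_n\le f(\alpha_n)$ with $f$ nondecreasing. Theorem 5.1 gives explicit numbers $0<\theta_-<\theta_+<1/3$ and the following classification.

| Cap | Convergence to $\tilde x$ is guaranteed if and only if |
|---|---|
| $\theta<\theta_-$ | (no condition on $f$) |
| $\theta_+<\theta<1$ | $f(t)=o(\sqrt t)$ |
| $\theta=1$ | $\int_0^1f(t)^2t^{-2}\,dt<\infty$ |
| $\theta>1$ | $f(t)=o(t)$ |

For fixed weights and $\theta\in[\theta_-,\theta_+]$ we prove only that $o(\sqrt t)$ suffices. If convergence is required for all admissible weights, as in [5], the second row holds for every $\theta\in(0,1)$ and there is no gap.

Sufficiency in the last row is known, apart from the removal of $\xi_n$. Sufficiency in the second row is a viscosity counterpart of the quadratic condition of [1]. To our knowledge, the following are new: the first row without any regularity of the coefficients, the critical case $\theta=1$, and the three necessity statements. The critical case covers Nesterov-type coefficients that tend to $1$.

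The proof in [5] also uses a positive lower bound on the step sizes, which can fail for non-Lipschitz $G$ (Remark 4.2). We state this bound as a hypothesis and include an optional safeguard that guarantees it.

## 2. Preliminaries

Write $J_t=(I+t\partial\psi)^{-1}$ for $t>0$, and $a^\pm=\max\{\pm a,0\}$ for $a\in\mathbb R$.

**Lemma 2.1.** [4]

(i) *$u=J_t(a)$ if and only if $\langle a-u,y-u\rangle\le t(\psi(y)-\psi(u))$ for all $y$. Moreover, $\|J_ta-J_tb\|^2\le\langle J_ta-J_tb,a-b\rangle$.*

(ii) *If $G$ is monotone and continuous, then $G+\partial\psi$ is maximal monotone. Its zero set $MVI(G,\psi)$ is closed and convex, and its graph is sequentially closed in the weak $\times$ strong topology.*

(iii) *If $T$ is nonexpansive, then $F(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in F(T)$. For $p\in F(T)$ and $\mu\in[0,1]$,*
$$\|(1-\mu)x+\mu Tx-p\|^2\le\|x-p\|^2-\mu(1-\mu)\|x-Tx\|^2.$$

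**Lemma 2.2.** *For $a,g\in H$, the function $R(t)=\|a-J_t(a-tg)\|$ is nondecreasing and $R(t)/t$ is nonincreasing.*

*Proof.* Put $e_t=(a-J_t(a-tg))/t$. Monotonicity of $\partial\psi$ gives $\langle e_t-e_s,te_t-se_s\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|e_t\|-\|e_s\|)(t\|e_t\|-s\|e_s\|)\le0$, and both claims follow. □

Let $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Definition 2.1.** A nonnegative sequence $\{e_n\}$ is *negligible* if $e_n\le e_n'+e_n''$ for large $n$, where $e_n',e_n''\ge0$, $e_n'=o(\alpha_n)$ and $\sum e_n''<\infty$.

**Lemma 2.3.** [14] *Let $c>0$ and let $\{e_n\}$ be negligible. If $U_n\ge0$ and $U_{n+1}\le(1-c\alpha_n)U_n+e_n$ for large $n$, then $U_n\to0$.*

**Lemma 2.4.** *Let $c>0$, $b\ge0$, $E_n\ge0$, and let $\{e_n\}$ be negligible. Suppose that for each large $n$ either $E_{n+1}\le b$ or*
$$(1+c\alpha_n)E_{n+1}\le E_n+cb\alpha_n+e_n(1+E_n).$$
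*Then $\limsup E_n\le b$.*

*Proof.* In both cases $U_n=(E_n-b)^+$ satisfies $(1+c\alpha_n)U_{n+1}\le U_n+e_n(1+b+U_n)$. Hence, for large $n$,
$$U_{n+1}\le(1+e_n'')(1-c\alpha_n/4)U_n+(1+b)e_n.$$
Divide by the bounded product $\prod_{j\le n}(1+e_j'')$ and apply Lemma 2.3. □

## 3. The Method and Some Properties

Let $h:H\to H$ be a contraction with constant $k\in[0,1)$. The sequences $\alpha_n,\beta_n,\delta_n,\mu_n\in[0,1]$ and $\tau_n,r_n\ge0$ satisfy:

(a) $\alpha_n+\beta_n+\delta_n=1$ and $\liminf\beta_n\delta_n>0$;

(b) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(c) $0<\liminf\mu_n\le\limsup\mu_n<1$;

(d) $\sum\tau_n<\infty$ and $r_n\to0$.

The sequences $\gamma_n,\gamma_n'\in[0,1]$ and $\epsilon_n,\xi_n\in[0,\infty]$ are arbitrary for now. A quotient with denominator zero is read as $+\infty$.

**Algorithm 3.1.**

*Step 0.* Choose $\chi\in(0,1)$, $\theta,\varpi,\rho_1>0$, a floor $\rho_*\in[0,\rho_1]$, and $x_0,x_1\in H$.

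*Step 1.* With $\Delta_n=x_n-x_{n-1}$, put
$$s_n=(1-\gamma_n)\min\Big\{\theta,\frac{\epsilon_n}{\|\Delta_n\|}\Big\},\qquad s_n'=(1-\gamma_n')\min\Big\{\varpi,\frac{\xi_n}{\|\Delta_n\|}\Big\},$$
$$a_n=x_n+s_n\Delta_n,\qquad b_n=x_n+s_n'\Delta_n.$$

*Step 2.* Write $z_n(t)=J_t(a_n-tGa_n)$. With $\sigma_n=\rho_n$, compute
$$z_n=z_n(\sigma_n),\qquad u_n=J_{\sigma_n}(a_n-\sigma_nGz_n),\tag{3.1}$$
$$\hat\rho_n=\frac{(\chi+r_n)(\|a_n-z_n\|^2+\|u_n-z_n\|^2)}{2\langle Ga_n-Gz_n,u_n-z_n\rangle^+}.$$

*Step 3.* If $\hat\rho_n\ge\rho_*$, put $\rho_{n+1}=\min\{\hat\rho_n,\rho_n+\tau_n\}$. Otherwise put $\rho_{n+1}=\rho_n$ and recompute (3.1), taking for $\sigma_n$ the largest $t\in\{\rho_n2^{-j}:j\ge0\}$ with
$$t\|Ga_n-Gz_n(t)\|\le\chi\|a_n-z_n(t)\|.\tag{3.2}$$

*Step 4.* Put
$$v_n=(1-\mu_n)u_n+\mu_nSu_n,\qquad x_{n+1}=\alpha_nh(b_n)+\beta_nv_n+\delta_nTv_n,$$
and return to Step 1 with $n+1$ in place of $n$.

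We assume:

(C1) $G$ is monotone and uniformly continuous on bounded sets;

(C2) $\Omega\neq\emptyset$;

(C3) $\inf_n\rho_n>0$.

**Remark 3.1.** For $\rho_*=0$ this is Algorithm 3.1 of [5] without its stopping test, which certifies only (1.1). Condition (C3) holds if $G$ is $L$-Lipschitz, because then $\hat\rho_n\ge\chi/L$. It holds for every $G$ if $\rho_*>0$. The test (3.2) is the classical one of [13].

Since $\Omega$ is closed and convex, the contraction $P_\Omega h$ has a unique fixed point $\tilde x$. Define
$$\kappa(\chi)=\frac{1+\sqrt{\chi(2-\chi)}}{1-\chi},\qquad K_1=\kappa(\chi)+\limsup_{n\to\infty}\Big(\frac{\mu_n}{1-\mu_n}+\frac{\delta_n}{\beta_n}\Big).$$
For large $n$, put $\lambda_n=\delta_n/(1-\alpha_n)$ and $y_n=(1-\lambda_n)v_n+\lambda_nTv_n$. Then $x_{n+1}=\alpha_nh(b_n)+(1-\alpha_n)y_n$.

**Lemma 3.1.** *Under (C1), the search in Step 3 terminates.*

*Proof.* Suppose that (3.2) fails for all $t=\rho_n2^{-j}$. The points $z_n(t)$ are bounded by Lemma 2.2, and $G$ is bounded on bounded sets. The failure of (3.2) therefore gives $z_n(t)\to a_n$ as $j\to\infty$. By continuity of $G$, it then gives $\|a_n-z_n(t)\|/t\to0$. Lemma 2.2 forces $z_n(\rho_n)=a_n$, so (3.2) holds at $t=\rho_n$, a contradiction. □

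**Lemma 3.2.** *Assume (a)–(d) and (C1)–(C3), and let $K>K_1$. For large $n$ there are numbers $D_n\ge0$, independent of $K$, such that*
$$\|y_n-\tilde x\|^2\le\|a_n-\tilde x\|^2-D_n,\qquad\|y_n-a_n\|^2\le KD_n.\tag{3.3}$$
*If $D_n\to0$ and $y_n\rightharpoonup x$ along a subsequence, then $x\in\Omega$.*

*Proof.* Put $A=\|a_n-z_n\|$ and $B=\|u_n-z_n\|$. Since $\rho_{n+1}\le\rho_n+\tau_n$, the sequence $\{\rho_n\}$ converges, and (C3) gives $\rho_n/\rho_{n+1}\to1$. Let $\chi_n=(\chi+r_n)\rho_n/\rho_{n+1}$ in the first case of Step 3, and $\chi_n=\chi$ in the second. Then $\chi_n\to\chi$. Lemma 2.1(i) and Step 3 give
$$2B^2\le2\sigma_n\langle Ga_n-Gz_n,u_n-z_n\rangle\le\chi_n(A^2+B^2).\tag{3.4}$$
By Lemma 2.1(i), (1.1) and monotonicity,
$$\begin{aligned}
\langle a_n-\sigma_nGz_n-u_n,\tilde x-u_n\rangle&\le\sigma_n(\psi(\tilde x)-\psi(u_n)),\\
\langle a_n-\sigma_nGa_n-z_n,u_n-z_n\rangle&\le\sigma_n(\psi(u_n)-\psi(z_n)),\\
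\sigma_n\langle Gz_n,\tilde x-z_n\rangle&\le\sigma_n(\psi(z_n)-\psi(\tilde x)).
\end{aligned}$$
Adding these and using (3.4), we obtain, as in [5, Lemma 3.2],
$$\|u_n-\tilde x\|^2\le\|a_n-\tilde x\|^2-(1-\chi_n)(A^2+B^2).$$
By Lemma 2.1(iii), the first inequality in (3.3) holds with
$$D_n=(1-\chi_n)(A^2+B^2)+\mu_n(1-\mu_n)\|u_n-Su_n\|^2+\lambda_n(1-\lambda_n)\|v_n-Tv_n\|^2.$$

When $\chi_n<1$, (3.4) implies $2AB\le\sqrt{\chi_n(2-\chi_n)}\,(A^2+B^2)$. Thus $\|a_n-u_n\|^2$, $\|u_n-v_n\|^2$ and $\|v_n-y_n\|^2$ are bounded by the three terms of $D_n$ multiplied by $\kappa(\chi_n)$, $\mu_n/(1-\mu_n)$ and $\delta_n/\beta_n$, respectively. The Cauchy–Schwarz inequality gives the second part of (3.3).

Now let $D_n\to0$ and $y_n\rightharpoonup x$ along a subsequence. Then $a_n,z_n,u_n,v_n\rightharpoonup x$, and $x\in F(S)\cap F(T)$ by Lemma 2.1(iii). Put $t_n=\rho_n$ if $\sigma_n=\rho_n$ and $t_n=2\sigma_n$ otherwise, and let $z_n'=z_n(t_n)$. Lemma 2.2 gives $\|a_n-z_n'\|\le2\|a_n-z_n\|\to0$, so $Ga_n-Gz_n'\to0$. Also $(a_n-z_n')/t_n\to0$, by (C3) in the first case and by the failure of (3.2) at $t_n$ in the second. Hence
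$$(G+\partial\psi)(z_n')\ni\frac{a_n-z_n'}{t_n}+Gz_n'-Ga_n\to0,$$
and $x\in MVI(G,\psi)$ by Lemma 2.1(ii). □

From now on,
$$c=1-k,\qquad\varphi_n=\|x_n-\tilde x\|^2,\qquad V_n=\|\Delta_n\|^2.$$
The next estimate requires neither boundedness of $\{x_n\}$ nor any condition on the tolerances.

**Lemma 3.3.** *Assume (a)–(d) and (C1)–(C3). For $K>K_1$ and $\eta\in(0,1)$ there is $C\ge1$ such that, for all large $n$,*
$$(1+c\alpha_n)\varphi_{n+1}+\frac1K\|x_{n+1}-a_n\|^2\le\|a_n-\tilde x\|^2+c\eta\alpha_n+C\alpha_nV_n.\tag{3.5}$$

*Proof.* Put $Y_n=\|y_n-\tilde x\|^2$, $g=h(\tilde x)-\tilde x$ and $\iota=c\eta/10$. Below, $C_1,C_2,\dots$ do not depend on $n$. We claim that, for some $C_1$ and all large $n$,
$$\langle g,y_n-\tilde x\rangle\le\iota(1+Y_n)+C_1D_n.\tag{3.6}$$
Otherwise there are $n_j\to\infty$ with $\langle g,y_{n_j}-\tilde x\rangle>\iota(1+Y_{n_j})+jD_{n_j}$. Then $\{y_{n_j}\}$ is bounded and $D_{n_j}\to0$. By Lemma 3.2, a weak cluster point $x$ lies in $\Omega$, and it satisfies $\langle g,x-\tilde x\rangle\ge\iota$. This contradicts $\tilde x=P_\Omega h(\tilde x)$.

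Let $q_n=h(b_n)-y_n$, so that $x_{n+1}=y_n+\alpha_nq_n$. By (3.3), $\|b_n-y_n\|^2\le C_2(V_n+D_n)$. Write
$$q_n=[h(b_n)-h(y_n)]+[h(y_n)-h(\tilde x)-(y_n-\tilde x)]+g.$$
Young's inequality and (3.6) give
$$\langle q_n,y_n-\tilde x\rangle\le-(c-2\iota)Y_n+\iota+C_3(V_n+D_n),\qquad\|q_n\|^2\le C_3(1+Y_n+V_n+D_n).$$
Applying (3.3) with a constant strictly between $K_1$ and $K$, we find $\iota'>0$ such that
$$\frac1K\|x_{n+1}-a_n\|^2\le(1-\iota')D_n+C_4\alpha_n^2\|q_n\|^2.$$
Furthermore,
$$\varphi_{n+1}=Y_n+2\alpha_n\langle q_n,y_n-\tilde x\rangle+\alpha_n^2\|q_n\|^2\le\tfrac32Y_n+3\alpha_n^2\|q_n\|^2.$$
Use the equality for $\varphi_{n+1}$ and the inequality for $c\alpha_n\varphi_{n+1}$. The left side of (3.5) is then at most
$$Y_n+(1-\iota'+C_5\alpha_n)D_n-\alpha_n\Big(\frac c2-4\iota-C_5\alpha_n\Big)Y_n+\alpha_n(2\iota+C_5\alpha_n)+C_5\alpha_nV_n.$$
For large $n$ this is at most $Y_n+D_n+c\eta\alpha_n+C_5\alpha_nV_n$. Now apply (3.3). □

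## 4. Convergence Analysis

**Theorem 4.1.** *Assume (a)–(d), (C1)–(C3), and one of the following conditions.*

(I1) *$\theta<1$ and $K_1\theta(1+\theta)<(1-\theta)^2$. Here $\{\epsilon_n\}$ is arbitrary.*

(I2) *$\theta<1$ and $\{\epsilon_n^2\}$ is negligible.*

(I3) *$\theta\le1$, $\alpha_n>0$, $\epsilon_n^2=o(\min\{\alpha_{n-1},\alpha_n\})$, and the sequence $j_n=\epsilon_n^2(1/\alpha_n-1/\alpha_{n-1})^+$ is negligible.*

(I4) *$\{\epsilon_n\}$ is negligible. Here $\theta$ is arbitrary.*

*Then, for arbitrary $\varpi$, $\{\xi_n\}$, $\{\gamma_n\}$ and $\{\gamma_n'\}$, the iterates of Algorithm 3.1 converge strongly to $\tilde x=P_\Omega h(\tilde x)$.*

*Proof.* Fix $K>K_1$, and note that $K>1$. Under (I1), choose $K$ so that also $K\theta(1+\theta)<(1-\theta)^2$. Fix $\eta\in(0,1)$ and take $C$ from Lemma 3.3. In each case we show that $\limsup\varphi_n\le C_0\eta$ with $C_0$ independent of $\eta$, which proves the theorem. All estimates below are for large $n$.

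Put $\ell_n=c\eta\alpha_n$, $d_n=\varphi_n-\varphi_{n-1}$ and
$$m_n=2s_n\langle x_n-\tilde x,\Delta_n\rangle=s_n(d_n+V_n).$$
Since $\|a_n-\tilde x\|^2=\varphi_n+m_n+s_n^2V_n$, inequality (3.5) reads
$$d_{n+1}+c\alpha_n\varphi_{n+1}+\frac1K\|\Delta_{n+1}-s_n\Delta_n\|^2\le m_n+s_n^2V_n+\ell_n+C\alpha_nV_n.\tag{4.1}$$

**Case (I1).** Put $\nu_1=(1-\theta)/K$ and $B=1+\theta+\nu_1$. The choice of $K$ means that $2\nu_0:=\nu_1-\theta B>0$. In particular, $B>1/(1-\theta)$. By convexity and $s_n\le\theta$,
$$V_{n+1}\le\frac{\|\Delta_{n+1}-s_n\Delta_n\|^2}{1-\theta}+s_nV_n.$$
Hence (4.1) gives
$$d_{n+1}+\nu_1V_{n+1}+c\alpha_n\varphi_{n+1}\le s_n(d_n+BV_n)+\ell_n+C\alpha_nV_n.\tag{4.2}$$
We use the multipliers $t_n=1+s_n+s_ns_{n+1}+\cdots$ of Attouch and Cabot [3]. They satisfy
$$1\le t_n\le\frac1{1-\theta},\qquad s_nt_{n+1}=t_n-1\le\theta t_n,$$
and therefore $t_n\nu_1\ge(t_n-1)B+2\nu_0$. Define
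$$\begin{aligned}E_n&=\varphi_n+(t_n-1)(d_n+BV_n)+\nu_0V_n\\&=\|x_n+(t_n-1)\Delta_n-\tilde x\|^2+\big[(t_n-1)(B-t_n)+\nu_0\big]V_n.\end{aligned}$$
The second expression shows that $L^{-1}(\varphi_n+V_n)\le E_n\le L(\varphi_n+V_n)$ for some $L$ depending only on $\theta$ and $K$. Multiplying (4.2) by $t_{n+1}$ and using $C\alpha_nt_{n+1}\le\nu_0$, we get
$$E_{n+1}+\nu_0V_{n+1}+c\alpha_n\varphi_{n+1}\le E_n+\frac{\ell_n}{1-\theta}.$$
The left side is at least $(1+c\alpha_n/L)E_{n+1}$. Lemma 2.4 yields $\limsup E_n\le L\eta/(1-\theta)$.

In the remaining cases we use $s_n^2V_n\le\epsilon_n^2$. It implies
$$|m_n|\le2\epsilon_n\sqrt{\varphi_n},\qquad\|\Delta_{n+1}-s_n\Delta_n\|^2\ge\tfrac12V_{n+1}-\epsilon_n^2.$$
With $\nu=1/(6K)$, (4.1) gives
$$d_{n+1}+3\nu V_{n+1}+c\alpha_n\varphi_{n+1}\le m_n+2\epsilon_n^2+\ell_n+C\alpha_nV_n.\tag{4.3}$$

**Case (I2).** As in [1], we follow the positive part of $d_n$. We have $m_n\le\theta d_n^++\epsilon_n\sqrt{V_n}$. By Young's inequality, the right side of (4.3) is at most
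$$Z_n=\theta d_n^++2(1-\theta)\nu V_n+\ell_n+C'\epsilon_n^2$$
for some constant $C'$. In particular, $d_{n+1}^+\le Z_n$. Put $L=1/(1-\theta)$ and $E_n=\varphi_n+2\nu V_n+\theta Ld_n^+$. Add $\theta Ld_{n+1}^+\le\theta LZ_n$ to (4.3) and use $1+\theta L=L$ to obtain
$$E_{n+1}+\nu V_{n+1}+c\alpha_n\varphi_{n+1}\le\varphi_n+LZ_n=E_n+L\ell_n+LC'\epsilon_n^2.$$
Since $E_{n+1}\le L\varphi_{n+1}+2\nu V_{n+1}$, the left side is at least $(1+c\alpha_n/L)E_{n+1}$. Lemma 2.4 yields $\limsup E_n\le L^2\eta$.

**Case (I3).** Here $2\epsilon_n^2\le\ell_n$ and $2\epsilon_{n+1}^2\le\ell_n$. Thus
$$d_{n+1}+3\nu V_{n+1}+c\alpha_n\varphi_{n+1}\le m_n+2\ell_n+C\alpha_nV_n.\tag{4.4}$$
The outward momentum $m_n^+$ need not decay geometrically, so we include its square in the energy. Put
$$Q_n=\frac{(m_n^+)^2}{\ell_{n-1}},\qquad\bar Q_n=\frac{(m_n^+)^2}{\ell_n},\qquad E_n=\varphi_n+2\nu V_n+Q_n.$$
From $m_n^2\le4\epsilon_n^2\varphi_n$ and (I3),
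$$Q_n\le o(1)\varphi_n,\qquad\bar Q_n\le Q_n+\frac{4j_n}{c\eta}\varphi_n.\tag{4.5}$$
We claim that either $E_{n+1}\le24\eta$ or
$$m_n+Q_{n+1}\le\bar Q_n+\ell_n+\frac\nu2(V_n+V_{n+1}).\tag{4.6}$$

We always have $m_n\le\bar Q_n+\ell_n$. So (4.6) holds whenever $Q_{n+1}\le\frac\nu2(V_n+V_{n+1})$, and this covers two situations.

- If $2C(V_n+V_{n+1})\ge c\varphi_{n+1}$, use the first part of (4.5).
- If $d_{n+1}\le V_{n+1}$, then $m_{n+1}\le2\epsilon_{n+1}\sqrt{V_{n+1}}$, so $Q_{n+1}\le o(1)V_{n+1}$.

We may therefore assume
$$2C(V_n+V_{n+1})<c\varphi_{n+1},\qquad d_{n+1}>V_{n+1}.$$
If $\varphi_{n+1}\le8\eta$, then $E_{n+1}\le3\varphi_{n+1}\le24\eta$. Suppose instead that $\varphi_{n+1}>8\eta$. Then (4.4) gives
$$d_{n+1}\le m_n+2\ell_n-\tfrac c2\alpha_n\varphi_{n+1}\le m_n-2\ell_n.$$
If $s_{n+1}\le1/2$, then $m_{n+1}\le d_{n+1}$. If $1/2<s_{n+1}\le1$, then $s_{n+1}V_{n+1}\le2\epsilon_{n+1}^2\le\ell_n$, so $m_{n+1}\le d_{n+1}+\ell_n$. In both cases $0\le m_{n+1}\le m_n-\ell_n$. Hence
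$$Q_{n+1}\le\frac{m_n(m_n-\ell_n)}{\ell_n}=\bar Q_n-m_n,$$
which proves the claim.

When (4.6) holds, add it to (4.4) and use (4.5):
$$E_{n+1}+\frac\nu2V_{n+1}+c\alpha_n\varphi_{n+1}\le E_n+3\ell_n+\frac{4j_n}{c\eta}E_n.$$
Since $E_{n+1}\le2\varphi_{n+1}+2\nu V_{n+1}$, the left side is at least $(1+c\alpha_n/2)E_{n+1}$. Lemma 2.4 yields $\limsup E_n\le24\eta$.

**Case (I4).** Put $E_n=\varphi_n+2\nu V_n$. Since $\epsilon_n\to0$ and $m_n\le\epsilon_n(1+\varphi_n)$, (4.3) gives
$$(1+c\alpha_n)E_{n+1}\le E_n+\ell_n+2\epsilon_n(1+E_n).$$
Lemma 2.4 yields $\limsup E_n\le\eta$. □

**Remark 4.1.** The passage from $a_n$ to $y_n$ enters the proof only through Lemma 3.2. Theorem 4.1 therefore holds for any other inner step with the properties stated in that lemma.

**Remark 4.2.** Lemma 3.1 of [5] asserts (C3) for $\rho_*=0$ and uniformly continuous $G$. This can fail. Take $H=\mathbb R$, $Gx=\operatorname{sign}(x)\sqrt{|x|}$, $\psi=0$, $S=T=I$, $h\equiv1$, $\epsilon_n=0$ and $\alpha_n>0$.

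If (C3) held, then $\rho_n\to\rho>0$, and $x_n\to0$ by Theorem 4.1. Since $x_n=0$ implies $x_{n+1}=\alpha_n$, we have $x_n\ne0$ infinitely often. Along these indices $L_n=|Ga_n-Gz_n|/|a_n-z_n|\to\infty$ and $u_n-z_n=\rho_n(Ga_n-Gz_n)$. Therefore
$$\rho_{n+1}\le\hat\rho_n=\frac{(\chi+r_n)(1+\rho_n^2L_n^2)}{2\rho_nL_n^2}\to\frac{\chi\rho}2<\rho,$$
a contradiction.

## 5. Examples and Sharpness

In this section $\{\alpha_n\}\subset(0,1)$ is nonincreasing and satisfies (b). For fixed $\lambda,\mu\in(0,1)$, we take
$$\mu_n=\mu,\qquad\beta_n=(1-\lambda)(1-\alpha_n),\qquad\delta_n=\lambda(1-\alpha_n).\tag{5.1}$$
Put
$$K_0=1+\frac\mu{1-\mu}+\frac\lambda{1-\lambda},\qquad\Theta(K)=\frac2{K+2+\sqrt{K^2+8K}}.$$
Here $\Theta(K)$ is the root in $(0,1)$ of $K\theta(1+\theta)=(1-\theta)^2$. Set $\theta_-=\Theta(K_1)$ and $\theta_+=\Theta(K_0)$. Since $K_1-K_0=\kappa(\chi)-1$, the gap $\theta_+-\theta_-$ tends to zero with $\chi$.

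In the three examples $\gamma_n=\tau_n=r_n=0$, $\psi=0$, $G$ is linear and $h$ is constant.

**Example 5.1.** *Let $\theta_+<\theta<1$ and $\liminf\epsilon_n^2/\alpha_n>0$. There is a problem in $\mathbb R^3$ for which $x_n\not\to\tilde x$, once inertia is switched off at finitely many initial steps.*

Inertia sustains an oscillation transversal to $\Omega$, and its square produces a drift along $\Omega$. A similar mechanism is known for gradient descent at the edge of stability [2].

*Proof.* Write $x=(X,w)\in\mathbb R\times\mathbb C$ and $e=(1,0)$. For $\omega\in(0,\chi]$ and $q\in(0,1)$, to be chosen below, put
$$R_\phi(X,w)=(X,\mathrm e^{-i\phi}w),\qquad Nx=x-q\Big(\frac x{\max\{1,\|x\|\}}-e\Big).$$
The map $N$ is nonexpansive, because $N=(1-q)I+q(I-P)+qe$, where $P$ is the projection onto the unit ball. Take
$$G(X,w)=(0,i\omega w/\rho_1),\qquad S=R_{\omega/(1-\mu)},\qquad T=R_{\omega/(1-\lambda)}N,\qquad h\equiv2e.$$
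Then $\Omega=\{(X,0):X\ge1\}$ and $\tilde x=2e$. Since $\hat\rho_n\ge\chi\rho_1/\omega\ge\rho_1$, we have $\sigma_n=\rho_n=\rho_1$ for all $n$. The complex coordinate of $x_n=(X_n,w_n)$ satisfies
$$w_{n+1}=M_n\big(w_n+s_n(w_n-w_{n-1})\big),\qquad M_n=M\big(\alpha_n,q/\max\{1,\|v_n\|\}\big),$$
where
$$M(\alpha,y)=(1-\alpha)(1-i\omega-\omega^2)\big(1-\mu+\mu\mathrm e^{-i\omega/(1-\mu)}\big)\big(1-\lambda+\lambda(1-y)\mathrm e^{-i\omega/(1-\lambda)}\big).$$

*Choice of the constants.* Choose $r\in(0,1/2)$ with $L:=(1+r)\theta/(1-r)^2<1$, and let $U=\{\zeta\in\mathbb C:|\zeta-1|\le r\}$. If $|M-1|\le(1-L)r$ and $s\in[0,\theta]$, the map
$$\Psi_{M,s}(\zeta)=M(1+s-s/\zeta)$$
is $L$-Lipschitz on $U$ and sends $1$ to $M$. It therefore maps $U$ into $U$. The fixed point $\zeta(M)$ of $\Psi_{M,\theta}$ depends continuously on $M$, and $|\zeta(M)-1|\le|M-1|/(1-L)$.

Put $l=\log\zeta(M(0,0))$, so that $l=O(\omega)$ as $\omega\to0$. Expanding the fixed point equation and the definition of $M$ gives
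$$(1-\theta)l+\tfrac12\theta(1+\theta)l^2+O(\omega^3)=\log M(0,0)=K_0\big(-i\omega-\tfrac12\omega^2\big)+O(\omega^3).$$
Hence
$$(1-\theta)\operatorname{Re}l=\frac{K_0\omega^2}2\Big(\frac{K_0\theta(1+\theta)}{(1-\theta)^2}-1\Big)+O(\omega^3).$$
This is positive for small $\omega$, because $\theta>\theta_+$. Fix such an $\omega$ with $|M(0,0)-1|<(1-L)r$. Then fix $q$ so small that $|M(\alpha,y)-1|\le(1-L)r$ on $[0,q]^2$ and $\zeta_*=\zeta(M(0,q/2))$ satisfies $|\zeta_*|>1$.

Choose $n_0$ with $\alpha_{n_0}\le q$, use no inertia for $n\le n_0$, and start from $x_0=x_1=(2,1)$. Then $w_n\ne0$ for all $n$. The ratios $\zeta_n=w_n/w_{n-1}$ satisfy
$$\zeta_n\in U,\qquad\zeta_{n+1}=\Psi_{M_n,s_n}(\zeta_n)\qquad(n>n_0).$$

*The drift.* Suppose that $x_n\to\tilde x$. Then $v_n\to\tilde x$ and $M_n\to M(0,q/2)$. Near $\tilde x$, the map $N$ increases the first coordinate by $q|w|^2/(\|x\|(\|x\|+X))$. The complex coordinate of $v_n$ is a fixed nonzero multiple of $w_n\zeta_{n+1}/M_n$. Hence $\pi_n=X_n-X_{n-1}$ satisfies, for some $c_1>0$ and large $n$,
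$$\pi_{n+1}\ge-\theta\pi_n^-+c_1|w_n|^2-\alpha_n|X_n-2|.\tag{5.2}$$
Let $A_m=\sum_{n\le m}\alpha_n$. By (5.2), $\pi_{n+1}^-\le\theta\pi_n^-+o(\alpha_n)$, so $\sum_{n\le m}\pi_n^-=o(A_m)$. The partial sums of $\pi_n$ are bounded, so $\sum_{n\le m}|\pi_n|=o(A_m)$. Then (5.2) gives $\sum_{n\le m}|w_n|^2=o(A_m)$, and consequently $\sum_{n\le m}V_n=o(A_m)$.

For large $n$, $s_n<\theta$ implies $\theta^2V_n>\epsilon_n^2\ge c_2\alpha_n$ with a constant $c_2>0$. Therefore
$$\sum_{n\le m,\ s_n<\theta}\alpha_n=o(A_m).\tag{5.3}$$

*The growth.* The maps $\Psi_{M_n,\theta}$ are $L$-contractions of $U$ and converge uniformly to the map with fixed point $\zeta_*$. So there are $k_0\in\mathbb N$ and $c_3>0$ such that, for large $n$,
$$s_{n-k_0}=\dots=s_n=\theta\quad\Longrightarrow\quad\log|\zeta_{n+1}|\ge c_3.$$
At the other large indices, $\log|\zeta_{n+1}|\ge-\log2$. By (5.3) and the monotonicity of $\{\alpha_n\}$, the sum of $\alpha_n$ over those indices $n\le m$ is $o(A_m)$. It follows that $\sum_{n\le m}\alpha_n\log|\zeta_{n+1}|\to+\infty$.

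On the other hand, $|w_n|\le1$ for all $n\ge n_1$, say. Summation by parts gives
$$\sum_{n=n_1}^m\alpha_n\big(\log|w_{n+1}|-\log|w_n|\big)\le-\alpha_{n_1}\log|w_{n_1}|,$$
a contradiction. □

In the next two examples $H=\mathbb R$, $G=0$, $S=T=I$ and $h=0$. Thus $\tilde x=0$ and
$$x_{n+1}=(1-\alpha_n)(x_n+s_n\Delta_n).\tag{5.4}$$

**Example 5.2.** *Let $\theta=1$, and let $f:(0,1]\to[0,\infty)$ be nondecreasing with $\int_0^1f(t)^2t^{-2}dt=\infty$. There are a nonincreasing sequence $\{\alpha_n\}$ satisfying (b) and tolerances $\epsilon_n\le f(\alpha_n)$ for which $\limsup|x_n|\ge1$.*

*Proof.* Put $t_j=2^{-j}$ and $f_j=\min\{f(t_j),\sqrt{t_j}\}$. The numbers $f_j$ are positive and nonincreasing, $\sum f_j<\infty$, and $\sum f_j^2/t_j=\infty$. Start from $x_0=0$, $x_1=1$, and alternate the following two stages.

*First stage.* The stage begins with $\Delta_n\ne0$, and by symmetry we may assume $\Delta_n>0$. Choose $j_0\ge1$ such that $f_{j_0}\le\Delta_n$ and $t_{j_0}$ is smaller than all earlier weights. For $j=j_0,j_0+1,\dots$, perform $N_j=\lfloor(f_j-f_{j+1})/(2t_j)\rfloor$ steps with weight $t_j$ and tolerances $f_j-2lt_j$, $l=0,\dots,N_j-1$. Stop as soon as $x_n>1$.

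If $x_n\le1$ and $\epsilon_n\le\Delta_n$, then $s_n\Delta_n=\epsilon_n$, and (5.4) gives
$$\Delta_{n+1}=\epsilon_n-\alpha_n(x_n+\epsilon_n)\ge\epsilon_n-2\alpha_n.$$
The right side is at least the next tolerance, so $\epsilon_n\le\Delta_n$ throughout the stage. A completed block $j$ therefore advances the iterate by at least
$$\sum_{l=1}^{N_j}(f_j-2lt_j)\ge\frac1{2t_j}\int_{f_{j+1}}^{f_j}v\,dv-f_j=\frac{f_j^2-f_{j+1}^2}{4t_j}-f_j.$$
Since $f_j^2\le t_j$,
$$\sum_{j=j_0}^m\frac{f_j^2-f_{j+1}^2}{t_j}\ge\frac12\sum_{j=j_0}^m\frac{f_j^2}{t_j}-\frac12\to\infty.$$
So the stage ends after finitely many steps, with $|x_n|>1$.

*Second stage.* Choose $t\in(0,1/2)$ smaller than half of every earlier weight. Perform $\lceil1/t\rceil$ steps with weight $t$ and tolerance $0$. These steps add at least $1$ to $\sum\alpha_n$ and end with $\Delta_n\ne0$.

The resulting weights are nonincreasing and satisfy (b), and $|x_n|>1$ infinitely often. □

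**Example 5.3.** *Let $\theta>1$, $\epsilon_n>0$ and $\liminf\epsilon_n/\alpha_n>0$. If $x_1\ne0$, the sequence (5.4) does not converge to $0$.*

*Proof.* Since $s_n>0$, the equalities $x_{n+1}=x_n=0$ imply $x_{n-1}=0$. So $\{x_n\}$ is not eventually zero. Put $q_n=-\Delta_n/\alpha_{n-1}$. By (5.4) and $\alpha_{n-1}\ge\alpha_n$, there are $\theta'>1$ and $c'>0$ such that, for large $n$,
$$q_n\ge0\quad\Longrightarrow\quad q_{n+1}\ge\min\{\theta'q_n,c'\}+x_n.\tag{5.5}$$
Fix an integer $M\ge1/(\theta'-1)$ and suppose that $x_n\to0$. There are arbitrarily large $n$ with $X:=|x_n|=\max_{m\ge n}|x_m|>0$. Take one for which (5.5) holds from $n$ on, $(M+1)X\le c'$ and $M(2M+1)\alpha_n\le1/2$. By symmetry assume $x_n=X$, so that $q_{n+1}\ge0$.

Suppose that $q_m<MX$ for $n<m\le n+2M+1$. Then $x_m\ge X/2$ for these $m$, and (5.5) gives $q_{m+1}\ge q_m+X/2$ inductively. This yields $q_{n+2M+1}\ge MX$, which is impossible.

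Thus $q_m\ge MX$ for some $m>n$. By (5.5),
$$q_{m+1}\ge\min\{\theta'MX,c'\}-X\ge MX.$$
By induction, $\Delta_m\le-MX\alpha_{m-1}$ for all large $m$. Hence $x_m\to-\infty$, a contradiction. □

Fix $\chi,\theta,\varpi,\rho_1,\rho_*,\lambda,\mu$. Call a nondecreasing function $f:(0,1]\to[0,\infty)$ *safe* if $x_n\to\tilde x$ for every problem and every run of Algorithm 3.1 that satisfy (b), (d), (C1)–(C3) and (5.1), with $\{\alpha_n\}\subset(0,1)$ nonincreasing and $\epsilon_n\le f(\alpha_n)$.

**Theorem 5.1.**

(i) *If $\theta<\theta_-$, every $f$ is safe.*

(ii) *If $\theta_+<\theta<1$, then $f$ is safe if and only if $f(t)=o(\sqrt t)$ as $t\downarrow0$.*

(iii) *If $\theta=1$, then $f$ is safe if and only if $\int_0^1f(t)^2t^{-2}dt<\infty$.*

(iv) *If $\theta>1$, then $f$ is safe if and only if $f(t)=o(t)$ as $t\downarrow0$.*

*Moreover, for every $\theta\in(0,1)$, a function $f$ is safe for all $\lambda,\mu\in(0,1)$ if and only if $f(t)=o(\sqrt t)$.*

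*Proof.* Sufficiency in (i), (ii) and (iv) follows from (I1), (I2) and (I4), respectively. If the integral in (iii) is finite, then
$$\frac{f(t)^2}{2t}\le\int_t^{2t}\frac{f(s)^2}{s^2}\,ds\to0,\qquad j_n\le\int_{\alpha_n}^{\alpha_{n-1}}\frac{f(s)^2}{s^2}\,ds.$$
So $\epsilon_n^2=o(\alpha_n)$ and $\sum j_n<\infty$, and (I3) applies.

Necessity in (iii) is Example 5.2. If the condition in (ii) or (iv) fails, choose $t_j\downarrow0$ along which $f(t_j)/\sqrt{t_j}$, respectively $f(t_j)/t_j$, stays above a positive constant. Let $\{\alpha_n\}$ take each value $t_j$ exactly $\lceil1/t_j\rceil$ times, and put $\epsilon_n=f(\alpha_n)$. For (ii), apply Example 5.1 with finitely many $\epsilon_n$ replaced by $0$. For (iv), apply Example 5.3.

The last assertion follows from (I2) and (ii), because $\theta_+\to0$ as $\lambda\to1$. □

**Corollary 5.1.** *Assume (5.1), and let $\alpha_n=(n+1)^{-a}$ and $\epsilon_n=(n+1)^{-b}$ with $0<a\le1$ and $b>0$. Convergence to $\tilde x$ for all $\{\gamma_n\}$ and all problems and runs satisfying (d) and (C1)–(C3) is equivalent to $b>a/2$ when $\theta_+<\theta\le1$, and to $b>a$ when $\theta>1$.*

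*Proof.* Since $0\le1/\alpha_n-1/\alpha_{n-1}\le1$, sufficiency follows from (I3) and (I4). For $\theta>1$, necessity is Example 5.3. For $\theta_+<\theta\le1$, take $\gamma_n=1$ at finitely many initial steps and $\gamma_n=\gamma$ afterwards, where $(1-\gamma)\theta\in(\theta_+,1)$. This is the situation of Example 5.1 with cap $(1-\gamma)\theta$ and tolerances $(1-\gamma)\epsilon_n$. □

## 6. Conclusions

With step sizes bounded away from zero, the method of [5] needs no truncation of its second inertial term. The admissible length of the first term depends on the cap $\theta$. It is unrestricted for small $\theta$, and it may be $o(\sqrt{\alpha_n})$ for every $\theta<1$. For nonincreasing weights, an integral condition decides the case $\theta=1$, and the customary bound $o(\alpha_n)$ is optimal only when $\theta>1$.

Two questions remain open here: the exact threshold inside $[\theta_-,\theta_+]$ for fixed relaxation weights, and the optimal tolerance function at $\theta=1$ when $\{\alpha_n\}$ is not monotone.
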